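# Compressed Motion Sensing in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three axis-parallel projections of a $d\times d\times d$ volume determine every nonnegative signal with three nonzero entries, but not every signal with four. We ask how far this guarantee improves when the signal is moved by a known permutation of the voxels and observed again, without noise. For a uniformly random permutation, with high probability, linear programming recovers *all* nonnegative signals up to a sparsity of order $d^{3/2}$. No permutation achieves a larger order. If voxels are shuffled at random only within blocks of side $R$, the guarantee jumps when $R$ is of order $d^{1/3}$, from $3$ to the order $R^{3/2}$ that is optimal for such displacements. We determine the limiting probability of both outcomes. Moreover, the guarantee stays bounded for every motion with bounded Lipschitz constant, or with displacements at most $d^{1/5-\varepsilon}$.

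## 1 Introduction

**Overview, Motivation.** A basic model of tomographic particle imaging has $n=d^3$ cells, indexed by $[d]^3$ with $d\ge2$. A *ray* in direction $a\in\{1,2,3\}$ consists of $d$ cells that differ only in coordinate $a$. The static sensor $A\in\{0,1\}^{3d^2\times n}$ sums a signal along each ray. A *motion* is a permutation $p$ of the cells, which we identify with the matrix $P$ given by $Pe_v=e_{p(v)}$. Dalitz, Petra and Schnörr [6] observed that measuring both $x$ and $Px$ amounts to using the *compressed motion sensing (CMS)* sensor

$$B:=\begin{pmatrix}A\\ AP\end{pmatrix}. \tag{1}$$

They studied the recovery of a *random* sparse signal $x$ by the linear feasibility problem

$$\text{find}\quad z\ge0\quad\text{subject to}\quad Bz=Bx. \tag{2}$$

Such guarantees do not cover particles that cluster or line up. We therefore consider the *uniform recovery level*

$$\sigma(P):=\max\{s\le n:\ \text{(2) has only the solution } x \text{ whenever } x\ge0,\ |\operatorname{supp}(x)|\le s\}. \tag{3}$$

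A *switch of size $t$* is a pair of disjoint sets $X,Y$ of $t\ge1$ cells each with $B\mathbb 1_X=B\mathbb 1_Y$. It forces $\sigma(P)<t$, and it defeats every decoder, even on binary signals. A *box* is a product of three two-element subsets of $[d]$. Without motion, the checkerboard colouring of a box is a switch of size 4. In fact [10, Prop. 4.1, Cor. 4.2],

$$\sigma(P)\ge\sigma(I)=3\qquad\text{for every }P. \tag{4}$$

This raises two questions. Can motion lift the constant in (4)? How far must the particles move to do so?

The *displacement* of a motion is $\max_v\|p(v)-v\|_\infty$. To model random motion of small displacement, let $R$ divide $d$ and split $[d]$ into $L=d/R$ intervals of length $R$. Products of three such intervals are called *blocks*. An *$R$-shuffle* permutes the cells of each block uniformly at random, independently for different blocks. The case $R=d$ is the motion model of [6].

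Our **objectives** are to prove the following.

1. For uniformly random $P$, the level $\sigma(P)$ is of order $d^{3/2}$ with probability tending to one. No motion achieves a larger order (Corollary 1, Proposition 3).
2. For $R$-shuffles with $R\to\infty$ and $d/R^3\to\gamma_0\in[0,\infty]$, there are asymptotically only two outcomes. With limiting probability $1-e^{-\gamma_0^6/8}$ nothing is gained and $\sigma(P)=3$. Otherwise $\sigma(P)$ is of order $R^{3/2}$, the largest order possible at displacement $R$ (Propositions 1 and 3).
3. The level stays bounded for every motion with bounded Lipschitz constant, or with displacement at most $d^{1/5-\varepsilon}$. For divisors $R$ of $d$ between $d^{1/4+\varepsilon}$ and $d^{1/3}$, some motion of displacement less than $R$ has a polynomially large level (Propositions 2–4).

The exponent $1/3$ in point 2 has a simple origin. There are about $d^6/8$ boxes, and one that meets eight blocks is mapped to a box with probability $R^{-18}$. The main work is to show that once these smallest obstructions disappear, all obstructions up to a size of order $R^{3/2}$ disappear with them. At the threshold the level thus jumps from $3$ to order $d^{1/2}$.

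Throughout, the motion is known and the data are exact. The constants $c,C_0,C_1>0$ are absolute, as are those in $O(\cdot)$ unless stated otherwise.

**Related Work.** The average case analysis of [6] extends the static analysis of [10]; see also the thesis [5]. The critical sparsities in [10] and [6] solve, to leading order, $\ell s=s+d^3(s/d^2)^\ell$ with $\ell=3$ and $\ell=6$. They therefore grow like $d^{3/2}$ for $A$ and $d^{9/5}$ for $B$. By point 1, a second frame gives *every* signal the order of guarantee that [10] gives a typical one. To our knowledge, no uniform guarantee for (1) that grows with $d$ was known. Alpers and Gritzmann [2] study the computational complexity of dynamic discrete tomography, including the case of a known displacement field.

The closest work in method is that of Dotterrer, Guth and Kahle [7] on the smallest mod 2 cycle of a two-dimensional complex. They find a jump in its extremal size, using Euler's formula and a count of triangulated surfaces that loses an $\varepsilon$ in the exponent. We also encode cycles by surfaces. Here, however, two surfaces are coupled through the blocks, and Lemma 3 counts such pairs with no loss in the exponent. Our upper bounds adapt the random restriction argument of [7] and the double pyramid argument of Sós, Erdős and Brown [12].

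Averaging the number of codewords over a random permutation goes back to Gallager [8]. The step from independent columns to nonnegative recovery is due to Khajehnejad et al. [9]. The recently proved hypergraph Moore bound [4,11] yields $O(d^{3/2}\log d)$ columns of $B$ that are dependent modulo 2. For this sensor, Proposition 3 removes the logarithm and produces an actual switch.

## 2 Uniform Recovery Guarantees

This section proves the positive parts of objectives 1–3.

**Reduction to Parity.** Call a set of cells *even* if it meets every ray in an even number of cells. Call $S$ *$P$-even* if both $S$ and $p(S)$ are even, that is, if $B\mathbb 1_S=0$ modulo 2.

Even sets have even cardinality. For each axis, a nonempty even set meets at least two planes orthogonal to that axis, and it has at least four cells in each plane it meets. Hence it has at least eight cells, and it is a box if it has exactly eight.

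**Lemma 1.** *Let $s\le n$. If there is no nonempty $P$-even set with at most $6s+1$ cells, then $\sigma(P)\ge s$.*

*Proof.* Any $6s+1$ or fewer columns of $B$ are independent modulo 2. They have an odd maximal minor and so are independent over $\mathbb R$.

We now argue as in [9]. Let $x\ge0$ have at most $s$ nonzero entries, so that $Bx$ has at most $6s$. Let $V$ be the set of cells whose columns are supported in $\operatorname{supp}(Bx)$. Every solution of (2) is supported in $V$. These columns lie in a space of dimension at most $6s$, so $|V|\le6s$. Thus they are independent and the solution is unique. □

**Counting Patterns.** A *pattern* on $[2k]$ consists of three pairwise edge-disjoint perfect matchings $\pi_1,\pi_2,\pi_3$ and three pairwise edge-disjoint perfect matchings $\pi_1',\pi_2',\pi_3'$. They will record which cells share a ray before and after the motion. The pattern is *connected* if the union of all six matchings is connected.

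For $\{a,i,j\}=\{1,2,3\}$, define:

- $F_a$, the number of cycles of $\pi_i\cup\pi_j$;
- $F_a'$, the number of cycles of $\pi_i'\cup\pi_j'$;
- $J_a$, the number of components of $\pi_i\cup\pi_j\cup\pi_i'\cup\pi_j'$.

Each of these cycles and components has at least four points, so $F_a,F_a',J_a\le k/2$. Write $F,F',J$ for the sums over $a$, and set

$$\Delta:=6k-2J-F-F'. \tag{5}$$

**Lemma 2.** *A connected pattern satisfies $J\le k+2$ and $\Delta\ge k-4$.*

*Proof.* Let $\pi_1\cup\pi_2\cup\pi_3$ have $t$ components. Gluing a disc into each of its $F$ two-coloured cycles gives a closed surface with $t$ components. Euler's formula yields $2k-3k+F\le2t$.

Now add the primed edges one at a time, and evaluate $J$ using only the edges present. Initially $J=F$. By connectedness, the first $t-1$ edges can be chosen so that each joins two components of the current graph. Such an edge of $\pi_a'$ lowers both $J_i$ and $J_j$ by one. The remaining edges cannot increase $J$. Hence $J\le F-2(t-1)\le k+2$. The second claim follows from $F+F'\le3k$. □

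**Lemma 3.** *For $k\ge2$, the sum over all patterns on $[2k]$ satisfies*

$$\sum k^{-2\Delta/3}\le C_0^k\,(2k)!. \tag{6}$$

*Proof.* Fix a perfect matching $\pi$ on $2m$ points. For a perfect matching $\mu$, let $\operatorname{cyc}(\pi,\mu)$ be the number of cycles of $\pi\cup\mu$, where a common edge counts as a cycle. We use the standard identity

$$\sum_\mu t^{\operatorname{cyc}(\pi,\mu)}=t(t+2)\cdots(t+2m-2). \tag{7}$$

It follows by induction: matching a given point to its $\pi$-partner closes a cycle, while each of the other $2m-2$ choices splices two edges of $\pi$ into one.

If $\mu$ is edge-disjoint from $\pi$, there are at most $m/2$ cycles. For $m\le k$, applying (7) with $t=m$ therefore gives

$$\sum_{\mu:\ \mu\cap\pi=\emptyset}k^{\operatorname{cyc}(\pi,\mu)}\le(k/m)^{m/2}(3m)^m=3^m(km)^{m/2}. \tag{8}$$

*Step 1: dropping one axis.* Put $w_a=2J_a+F_a+F_a'$ and $w=w_1+w_2+w_3=6k-\Delta$. If $w_1$ is the smallest of the three, then $2w/3\le w_2+w_3$. Once $(\pi_1,\pi_1')$ is fixed, $w_3$ depends only on $(\pi_2,\pi_2')$, and $w_2$ only on $(\pi_3,\pi_3')$. Using symmetry, and dropping the disjointness conditions between directions 2 and 3, we get

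$$\sum k^{2w/3}\le3\sum_{\pi_1,\pi_1'}G(\pi_1,\pi_1')^2,\qquad G(\pi_1,\pi_1'):=\sum_{\substack{\pi_2:\ \pi_2\cap\pi_1=\emptyset\\ \pi_2':\ \pi_2'\cap\pi_1'=\emptyset}}k^{2J_3+F_3+F_3'}. \tag{9}$$

*Step 2: bounding $G$.* Let $\kappa=\operatorname{cyc}(\pi_1,\pi_1')\le k$. The components counted by $J_3$ partition these $\kappa$ cycles. A part $Q$ covers $2m_Q$ points, where $m_Q\ge\max\{|Q|,2\}$ and $\sum_Qm_Q=k$. Apply (8) to both $\pi_2$ and $\pi_2'$ inside each part. Summing over all such partitions $\mathcal Q$ gives

$$G\le\sum_{\mathcal Q}\prod_{Q\in\mathcal Q}k^2(9km_Q)^{m_Q}=(9e)^kk^{2k}\sum_{\mathcal Q}\prod_{Q\in\mathcal Q}k^2\Big(\frac{m_Q}{ek}\Big)^{m_Q}. \tag{10}$$

The function $m\mapsto(m/ek)^m$ decreases on $(0,k]$. So the factor of $Q$ in the last product is at most $4/e^2\le1$ if $|Q|=1$, and at most $j!\,k^{2-j}$ if $|Q|=j\ge2$. By the exponential formula for set partitions, the last sum in (10) is at most $\kappa!$ times the coefficient of $z^\kappa$ in

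$$\exp\Big(z+\sum_{j=2}^kk^{2-j}z^j\Big).$$

This series has nonnegative coefficients, and its value at $z=\sqrt k$ is at most $e^{4k}$. The coefficient is therefore at most $e^{4k}k^{-\kappa/2}$. Since $\kappa!\le k^\kappa$,

$$G\le(9e^5)^k\,k^{2k+\kappa/2}. \tag{11}$$

*Step 3: summation.* There are $(2k-1)!!\le k^k$ choices of $\pi_1$. For each of them, (7) gives $\sum_{\pi_1'}k^\kappa\le(3k)^k$. From (9) and (11),

$$\sum k^{-2\Delta/3}=k^{-4k}\sum k^{2w/3}\le3\,(243e^{10})^k\,k^{2k}.$$

Finally, $k^{2k}\le(e/2)^{2k}(2k)!$. □

**Random Motion.** Let $p$ be an $R$-shuffle, and put

$$\gamma:=d/R^3=L/R^2,\qquad g:=\max\{1,\gamma\}.$$

A *candidate* is a pair $(S,\varphi)$ with the following properties:

- $S$ is a nonempty set of cells, and $\varphi$ is an injective map on $S$ that keeps each cell in its block;
- $S$ and $\varphi(S)$ are both even, and this holds for no proper nonempty subset of $S$.

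The candidate *occurs* if $p|_S=\varphi$. Every minimal nonempty $P$-even set gives an occurring candidate. Let $E_k$ be the expected number of occurring candidates with $|S|=2k$. We take $C_0\ge1$ and set

$$C_1:=e^2C_0,\qquad k_*:=\Big(\frac{R}{16C_1g}\Big)^{3/2}. \tag{12}$$

By (4) and Lemma 1,

$$\text{if no candidate with }|S|\le2k_*\text{ occurs, then }\ \sigma(P)\ge\max\Big\{3,\Big\lfloor\frac{2k_*-1}6\Big\rfloor\Big\}\ge\frac{k_*}6. \tag{13}$$

**Lemma 4.** *For $4\le k\le k_*$,*

$$E_k\le C_1^4g^6\,\theta_k^{\,k-4},\qquad\text{where}\quad\theta_k:=\frac{C_1gk^{2/3}}R\le\frac1{16}. \tag{14}$$

*Proof.* We have $M(M-1)\cdots(M-t+1)\ge(M!)^{t/M}\ge(M/e)^t$ for $t\le M$. Applying this in each block with $M=R^3$ shows that a candidate with $2k$ cells occurs with probability at most $(e/R^3)^{2k}$.

Choose one of the $(2k)!$ labellings $u:[2k]\to S$, and put $u'=\varphi\circ u$. Pair the cells of $S$ within each ray in direction $a$ to obtain $\pi_a$. Do the same for $\varphi(S)$ to obtain $\pi_a'$. Two distinct cells share at most one ray, so this is a pattern. It is connected, since a component gives a subset of $S$ that is even and has even image.

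Conversely, fix a pattern and count the pairs $(u,u')$ that can produce it. Describe each coordinate by its interval and its offset within that interval. The offset of coordinate $a$ of $u$ is constant on each cycle counted by $F_a$. The same holds for $u'$ and $F_a'$. The interval is common to $u$ and $u'$, so it is constant on each component counted by $J_a$. Hence there are at most $L^JR^{F+F'}$ pairs, and

$$E_k\le\frac{e^{2k}}{(2k)!}\sum_{\text{connected}}L^JR^{F+F'-6k}=\frac{e^{2k}}{(2k)!}\sum_{\text{connected}}\gamma^JR^{-\Delta}.$$

Since $k^{2/3}\le R$, Lemma 2 gives

$$\gamma^JR^{-\Delta}\le g^{k+2}\,(k^{2/3}/R)^{k-4}\,k^{-2\Delta/3}.$$

Now apply Lemma 3. □

We can now determine the transition for random motion.

**Proposition 1.** *Let $P$ be an $R$-shuffle, where $R$ divides $d$, $R\to\infty$ and $d/R^3\to\gamma_0\in[0,\infty]$. Then*

$$\Pr\big(\sigma(P)=3\big)\longrightarrow1-e^{-\gamma_0^6/8}. \tag{15}$$

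*If $\gamma_0<\infty$, then with $g=\max\{1,d/R^3\}$,*

$$\Pr\big(\sigma(P)\ge c\,(R/g)^{3/2}\big)\longrightarrow e^{-\gamma_0^6/8}. \tag{16}$$

*Proof.* Assume first that $\gamma_0<\infty$. Implied constants in this proof may depend on $\gamma_0$, so $L=O(R^2)$.

*Negligible candidates.* By Lemma 4,

$$\sum_{5\le k\le k_*}E_k\le C_1^4g^6\sum_{5\le k\le k_*}\theta_k\,16^{5-k}=O(1/R).$$

For $k=4$, both $S$ and $\varphi(S)$ are boxes. Call such a candidate *spread* if $S$ meets eight blocks. Otherwise the two coordinates of $S$ along some axis lie in one interval. There are thus $O(L^5R^{12})$ candidates with eight cells that are not spread. Their total probability is $O(L^5R^{-12})=O(R^{-2})$.

*Spread candidates.* A spread candidate is determined by its two boxes. There are $\binom L2^3R^{12}$ of them, each of probability $R^{-24}$. The number $W$ that occur has mean

$$\lambda=\binom L2^3R^{-12}\longrightarrow\gamma_0^6/8. \tag{17}$$

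We use the Chen–Stein bound [3, Thm. 1]. Let $W=\sum X_\alpha$ be a sum of indicators with mean $\lambda$, where $X_\alpha$ is independent of the family of indicators outside a set $N_\alpha\ni\alpha$. Then

$$|\Pr(W=0)-e^{-\lambda}|\le\sum_\alpha\sum_{\beta\in N_\alpha}\mathbb EX_\alpha\,\mathbb EX_\beta+\sum_\alpha\sum_{\beta\in N_\alpha\setminus\{\alpha\}}\mathbb E[X_\alpha X_\beta]. \tag{18}$$

Let $N_\alpha$ consist of the spread candidates that share a block with $\alpha$. Then $|N_\alpha|\le8L^3R^{12}$, so the first sum is $O(R^{-6})$.

For the second sum, suppose that $\beta\in N_\alpha\setminus\{\alpha\}$ can occur together with $\alpha$. Their domains share $j\in\{0,1,2,4\}$ cells, and their maps agree there. Given that $\alpha$ occurs, $\beta$ occurs with probability at most $(R^3-1)^{j-8}$. For $j=1,2,4$, the shared cells fix all but $3,2,1$ of the six coordinates of each box of $\beta$. The numbers of choices of $\beta$ for $j=0,1,2,4$ are thus

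$$O(L^3R^{12}),\qquad O\big((LR^2)^3\big),\qquad O\big((LR^2)^2\big),\qquad O(LR^2).$$

They contribute $O(R^{-6})$, $O(R^{-9})$, $O(R^{-10})$ and $O(R^{-8})$ to (18). Hence $\Pr(W=0)\to e^{-\gamma_0^6/8}$.

*The two outcomes.* If a spread candidate occurs, colour its eight blocks as a checkerboard. This colours both $S$ and $p(S)$ as checkerboards and gives a switch of size 4. So $W>0$ implies $\sigma(P)=3$. Outside an event of probability $O(1/R)$, the event $W=0$ implies $\sigma(P)\ge k_*/6$ by (13). Since $k_*\to\infty$, the two outcomes are eventually disjoint. This proves (15) and (16).

If $\gamma_0=\infty$, fix $t>0$ and count only the spread candidates inside a cube with $\lfloor tR^2\rfloor$ blocks per side. This gives $\liminf\Pr(\sigma(P)=3)\ge1-e^{-t^6/8}$. Now let $t\to\infty$. □

The choice $R=d$ gives the guarantee for the motion model of [6].

**Corollary 1.** *For a uniformly random permutation matrix $P$, we have $\sigma(P)\ge c\,d^{3/2}$ with probability tending to one as $d\to\infty$.*

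**Designed Motion.** Below the threshold almost every shuffle fails, but good ones still exist for a range of $R$.

**Proposition 2.** *Let $R$ divide $d$, with $R^3\le d$. Then some motion of displacement less than $R$ satisfies $\sigma(P)\ge c\,(R^4/d)^{3/2}$.*

*Proof.* Here $g=\gamma\ge1$ and $R/g=R^4/d$. By (4), after decreasing $c$, we may assume that $R/\gamma$, and hence $R$, exceeds a large absolute constant.

We use the local lemma [1, Lemma 5.1.1]. Suppose that each event $\alpha$ in a finite family is mutually independent of the events outside a set $N_\alpha$. Suppose also that there are $\xi_\alpha\in[0,1)$ with $\Pr(\alpha)\le\xi_\alpha\prod_{\beta\in N_\alpha}(1-\xi_\beta)$. Then with positive probability none of the events occurs.

Take the events to be the occurrences of candidates with $2k\le2k_*$ cells under an $R$-shuffle. Let $N_\alpha$ consist of those sharing a block with $\alpha$, and set $\xi_\alpha=e^{2k}\Pr(\alpha)$. Permuting the intervals along the axes preserves candidates and their probabilities, and acts transitively on blocks. So the candidates with $2k$ cells that meet a given block have total probability at most $2kE_k/L^3$. By Lemma 4, the sum of $\xi_\alpha$ over all candidates meeting that block is at most

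$$\frac{C_1^4\gamma^6}{L^3}\sum_{k\ge4}2k\,e^{2k}\,16^{4-k}=O(\gamma^3/R^6)\le\frac12 .$$

A candidate meets at most $2k$ blocks, and $1-\xi\ge e^{-2\xi}$ on $[0,1/2]$. Thus $\prod_{\beta\in N_\alpha}(1-\xi_\beta)\ge e^{-2k}$, as required. Some shuffle avoids all these candidates, and (13) applies. □

**Joint Reconstruction.** The guarantees carry over to the transport formulation of [6],

$$\min_{u,v,D\ge0}\operatorname{tr}(C^\top D)\quad\text{subject to}\quad Au=Ax,\quad Av=APx,\quad D\mathbb 1=v,\quad D^\top\mathbb 1=u. \tag{19}$$

The cost matrix below depends on the motion, but it is the same for all signals.

**Corollary 2.** *Let $C=\mathbb 1\mathbb 1^\top-P$. For every $x\ge0$ with $|\operatorname{supp}(x)|\le\sigma(P)$, the unique solution of (19) is $(x,Px,P\operatorname{Diag}(x))$.*

*Proof.* This point is feasible and has cost zero. A feasible point of cost zero has $D=P\operatorname{Diag}(u)$. Hence $v=Pu$ and $Bu=Bx$, which gives $u=x$. □

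## 3 Limits of Uniform Recovery

We turn to obstructions that apply to every motion in a given class.

**The Optimal Order.** By a *cube of side $K$* we mean a product of three intervals of $K$ elements of $[d]$.

**Lemma 5.** *Suppose that $M\ge30K^2$ cells of a cube of side $K$ are mapped into a cube of side $K$. Then there is a switch of size at most $15q^2$, where $q=\lceil(30K^6/M)^{1/4}\rceil$.*

*Proof.* Note that $q\le K$. Choose independent uniform $q$-element subsets of the six intervals defining the two cubes. They define two $q\times q\times q$ subgrids $U$ and $U'$. The expected number of cells $v\in U$ with $p(v)\in U'$ is at least $M(q/K)^6\ge30q^2$. Fix subgrids with at least this many such cells, and keep exactly $30q^2$ of them.

Their columns are supported in the $6q^2$ rows of $B$ given by the rays meeting $U$ in the first frame and $U'$ in the second. Let $t_i$ be the number of kept cells in row $i$. The average of the $t_i$ is $30$. By the inequality of arithmetic and geometric means, the subsets of the kept cells produce at most

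$$\prod_i(t_i+1)\le31^{6q^2}<2^{30q^2}$$

measurement vectors. So two distinct subsets have the same measurements. They have equal size, because all column sums of $B$ are equal. Removing their intersection gives the switch. □

**Proposition 3.** *Let $d\ge240$, and let $R,\Lambda$ be positive integers.*

*(a) Every motion of displacement at most $R$ has a switch of size $O(R^{3/2})$. In particular, $\sigma(P)=O(d^{3/2})$ for every $P$.*

*(b) If $\|p(v)-p(v')\|_\infty\le\Lambda\|v-v'\|_\infty$ for all cells $v,v'$, then there is a switch of size $O(\Lambda^6)$.*

*Proof.* (a) We may assume $240\le R\le d$. Put $K=\min\{2R,d\}$. The cells of $[R]^3$ are mapped into $[K]^3$, and $R^3\ge K^3/8\ge30K^2$. Lemma 5 applies with $M=R^3$ and $q=O(R^{3/4})$.

(b) Put $K=30\Lambda^3$. If $K>d$, use (a) with $R=d$. Otherwise the cube $[30\Lambda^2]^3$ has $30K^2$ cells and is mapped into a cube of side $K$. Lemma 5 applies with $q=K$. □

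**Small Displacements.** When $R$ is small relative to $d$, much smaller switches are unavoidable.

**Proposition 4.** *Let $P$ have displacement at most an integer $R$. Put $r=2R+1$ and assume $d\ge16r^5$. Then there is a switch of size at most*

$$2+\frac{2\log(2dr)}{\log\big(d/(8r^5)\big)}. \tag{20}$$

*In particular, $\sigma(P)=O(\log d)$ if $1\le R\le d^{1/5}/6$. For fixed $0<\varepsilon<1/5$ and large $d$, we have $\sigma(P)=O(1/\varepsilon)$ if $R\le d^{1/5-\varepsilon}$.*

*Proof.* Write $\delta(v)=p(v)-v$. Each component of $\delta$ takes at most $r$ values. Call an ordered pair of distinct cells $v=(i,j,l)$ and $\tilde v=(\tilde\imath,j,l)$ *aligned* if $\delta_2(v)=\delta_2(\tilde v)$ and $\delta_3(v)=\delta_3(\tilde v)$. Such a pair shares a ray in direction 1 in both frames.

By the Cauchy–Schwarz inequality, each of the $d^2$ rays in direction 1 contains at least $d^2/r^2-d\ge d^2/(2r^2)$ aligned pairs. Classify these pairs by $(i,\tilde\imath,\delta_1(v),\delta_1(\tilde v))$. There are at most $d^2r^2$ classes, so one class contains at least $d^2/(2r^4)$ pairs. Its pairs have distinct values of $(j,l)$.

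Form a bipartite graph by joining $(j,\delta_2(v))$ to $(l,\delta_3(v))$ for each pair in this class. The graph is simple and has at most $2dr$ vertices. It therefore has a subgraph of minimum degree at least $\eta=d/(4r^5)\ge4$. If there is no cycle of length at most $2h$, breadth-first search in this subgraph finds at least $(\eta-1)^h\ge(\eta/2)^h$ vertices. Hence there is a cycle whose length $t$ is at most (20).

Give the edges of this cycle alternating signs. Give each cell $v$ the sign of its edge, and give $\tilde v$ the opposite sign. In direction 1, the two cells of a pair cancel in both frames.

Next consider two edges meeting at a vertex $(j,\delta_2)$. Their cells $v$ have opposite signs and agree in $i$, $j$, $\delta_1$ and $\delta_2$. They therefore cancel in direction 3 in both frames, and so do their cells $\tilde v$. Vertices $(l,\delta_3)$ give the same cancellation in direction 2. The $t$ positive and $t$ negative cells form a switch. □

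## 4 An Example

The transition in Proposition 1 is steep, because $\lambda$ scales like $R^{-18}$. For $d=1000$, formula (17) gives the following expected numbers of spread boxes that survive the motion.

| $R$ | 5 | 8 | 10 | 20 |
|---|---|---|---|---|
| $\lambda$ | $3.2\cdot10^4$ | $6.8$ | $0.12$ | $4.5\cdot10^{-7}$ |

At this resolution, these switches of size 4 disappear at displacements of about ten voxels. The constant $c$ obtained above is far too small for (16) to be numerically informative at this size.

## 5 Conclusion

A second observation after a known random motion raises the uniform recovery level of three orthogonal projections from $3$ to the optimal order $d^{3/2}$. For block shuffles the gain appears abruptly at displacements of order $d^{1/3}$, and it then already has the best possible order. Motions with bounded Lipschitz constant give only a bounded gain.

Two questions remain open. For the *best* motion of a given displacement, Propositions 2 and 4 locate the onset of polynomial growth only between the exponents $1/5$ and $1/4$. In addition, the parity argument gives no useful estimate of stability under noise.

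## References

1. Alon, N., Spencer, J.H.: The Probabilistic Method, 4th edn. Wiley, Hoboken (2016)
2. Alpers, A., Gritzmann, P.: Dynamic discrete tomography. Inverse Probl. **34**(3), 034003 (2018)
3. Arratia, R., Goldstein, L., Gordon, L.: Two moments suffice for Poisson approximations: the Chen–Stein method. Ann. Probab. **17**(1), 9–25 (1989)
4. Bandeira, A.S., Kunisky, D., Nizić-Nikolac, P., Pesenti, L., Wang, R.: The hypergraph Moore bound. arXiv:2607.14068 (2026)
5. Breckner, R.: Compressed Motion Sensing and Dynamic Tomography. Dissertation, Heidelberg University (2018)
6. Dalitz, R., Petra, S., Schnörr, C.: Compressed motion sensing. In: SSVM 2017. LNCS, vol. 10302, pp. 602–613. Springer (2017)
7. Dotterrer, D., Guth, L., Kahle, M.: 2-complexes with large 2-girth. Discrete Comput. Geom. **59**, 383–412 (2018)
8. Gallager, R.G.: Low-Density Parity-Check Codes. MIT Press, Cambridge (1963)
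9. Khajehnejad, M.A., Dimakis, A.G., Xu, W., Hassibi, B.: Sparse recovery of positive signals with minimal expansion. arXiv:0902.4045 (2009)
10. Petra, S., Schnörr, C.: Average case recovery analysis of tomographic compressive sensing. Linear Algebra Appl. **441**, 168–198 (2014). Numbering as in arXiv:1208.5894
11. Schmidhuber, A., Hastings, M.B.: A spectral proof of the hypergraph Moore bound. arXiv:2607.26028 (2026)
12. Sós, V.T., Erdős, P., Brown, W.G.: On the existence of triangulated spheres in 3-graphs, and related problems. Period. Math. Hung. **3**, 221–228 (1973)
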